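# Candidate's formula with Gibbs draws: nearly optimal rates from one likelihood evaluation

Claude

*Autonomous unpublished manuscript*

The nonparametric Candidate's estimate of Hsiao, Huang and Chang (2004) obtains a marginal likelihood from $m$ posterior draws and one evaluation of the unnormalized posterior. Its mean square relative error in dimension $p$ is $O(m^{-4/(4+p)})$. We suppose that, besides posterior draws, one can request draws from the full conditionals of a Gibbs sampler with blocks of at most $d$ coordinates. The conditional densities remain unknown. With the same local smoothness, one evaluation and an expected cost of $O(m)$ sweeps, we reduce the error to $O(m^{-4/(4+d)})$, which is $O(m^{-4/5})$ for scalar updates. Our main result concerns strongly log-concave posteriors with fixed, known curvature bounds and blocks of a fixed size $d$. There the minimax error is $\min\{1,\,p\,m^{-4/(4+d)}\}$ up to powers of $\log m$, uniformly in $p$. This rate is attained at a random evaluation point. At a point fixed in advance, even one known to be the mode, the worst-case error is at least of order $\min\{1,\,p^{1+d/(4+d)}m^{-4/(4+d)}\}$.

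Keywords: annealed importance sampling, Candidate's formula, Gibbs sampler, kernel density estimation, marginal likelihood, minimax rate

## 1. Introduction

Bayesian model comparison rests on the marginal density of the data. Let $\theta\in R^p$ be the parameter of a model, and let $q(\theta)$ be the likelihood times the prior density. The marginal likelihood and the posterior density are

$$C=\int_{R^p}q(\theta)\,d\theta,\qquad \pi(\theta)=q(\theta)/C .$$

Candidate's formula (Besag 1989) is the identity $C=q(x)/\pi(x)$, valid wherever $q(x)>0$. Any estimate of one posterior ordinate therefore gives an estimate

$$\hat C=q(x)/\hat\pi(x). \tag{1}$$

Hsiao, Huang and Chang (2004) take $\hat\pi$ to be a kernel estimate from $m$ posterior draws, treated as independent. If $q$ is twice continuously differentiable near $x$, their Theorem 1 gives

$$E(C/\hat C-1)^2=O(m^{-4/(4+p)}), \tag{2}$$

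and their Theorem 2 addresses the choice of $x$. The method evaluates $q$ once and needs no conditional density. Its rate deteriorates quickly with $p$, and they leave very high dimensions for further work.

Faster methods generally use more information; see Llorente *et al.* (2023) for a review. Chib (1995) uses the full conditional densities in closed form. Many evaluations of $q$ are needed by the method of Chib and Jeliazkov (2001), by bridge sampling and its classification form (Meng and Wong 1996, Micaletto 2026), and by the faster than root-$m$ kernel method of Delyon and Portier (2016). The annealing bounds of Brosse, Durmus and Moulines (2018), Ge, Lee and Lu (2020) and Guo, Tao and Chen (2025) rely on repeated evaluations of $q$ or its gradient.

The closest earlier idea is that of Chib and Greenberg (1998), building on Chib (1995). They factor the posterior ordinate into blocks and apply kernel smoothing to reduced Gibbs runs, so that each smoothing problem has low dimension. There is also related work on discrete spaces, where there is no smoothing bias. Blanca *et al.* (2022) study testing from full conditional draws. Kumar, Meel and Pote (2023) and Adar (2025) estimate point masses from draws conditioned on subsets of the coordinates. We know of no result giving the optimal error, jointly in $m$ and $p$, for a continuous posterior and a single evaluation.

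We determine that error, up to logarithms, for well-conditioned log-concave posteriors. Section 2 defines two estimates and states the results. The first estimate makes the blocking idea rigorous under the smoothness assumption of (2), and replaces $p$ in the exponent by the block size. The second has an error linear in $p$, and a lower bound shows that it is nearly optimal. These last two statements are the main contribution. Section 3 compares the rates, Section 4 concludes, and the Appendix contains the proofs.

## 2. Candidate's method with conditional draws

### 2.1. *The approach*

Split $\theta=(\theta_1,\ldots,\theta_J)$ into blocks of dimensions $d_1,\ldots,d_J$, and put $d=\max_j d_j$. A *procedure* may use its own random numbers and may do the following, adaptively and in any order.

- It may obtain a fresh draw from $\pi$, at cost $1$.
- It may name $j$ and $\theta_{-j}$ and obtain a fresh draw from the full conditional $\pi(\cdot\mid\theta_{-j})$, at cost $1/J$.
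- Once only, it may evaluate $q$ at a point of its choice.

Thus a Gibbs sweep costs one unit, as does one sample point in (2). The case $J=1$, $d=p$ is the setting of Hsiao *et al.* (2004). We keep their criterion,

$$R(\hat C)=E(C/\hat C-1)^2 .$$

For (1) it equals $E\{\hat\pi(x)/\pi(x)-1\}^2$. The value $\hat\pi=0$, that is $\hat C=\infty$, is allowed and has loss one. We consider two conditions.

C1. The function $q$ is positive and twice continuously differentiable on a neighborhood of a given closed cube $B=B_1\times\cdots\times B_J$.

C2. We have $\pi=e^{-V}$ with $V$ twice continuously differentiable and $I_p\preceq\nabla^2V\preceq\kappa I_p$ on $R^p$, for a given $\kappa>1$.

Condition C1 is the assumption behind (2), with the neighborhood specified. Below, $0<h\le1$ is a bandwidth, $m\ge3$ is an integer and $\ell=\log m$.

*The local estimate.* Assume C1. For $x,\theta\in B$ put

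$$t_j(x,\theta)=\frac{q(x_{\le j},\theta_{>j})}{\int_{B_j}q(x_{<j},u,\theta_{>j})\,du}.$$

Integration over $\theta_1,\ldots,\theta_J$, in that order, gives a local form of the Gibbs kernel identity used by Ritter and Tanner (1992):

$$\pi(x)=\int_B\pi(\theta)\prod_{j=1}^Jt_j(x,\theta)\,d\theta . \tag{3}$$

Draw $x$ uniformly from the concentric cube with half the side of $B$. Given $x$, form a replicate $T$ as follows. Draw $\theta\sim\pi$, and set $T=0$ if $\theta\notin B$. Otherwise, for each $j$, sample from $\pi(\cdot\mid x_{<j},\theta_{>j})$ until $n=\lceil h^{-d}\rceil$ values $U_{j1},\ldots,U_{jn}$ have fallen in $B_j$, and set

$$T=\prod_{j=1}^J\hat t_j,\qquad \hat t_j=\frac{\#\{i:\|U_{ji}-x_j\|_\infty\le h\}}{n(2h)^{d_j}} .$$

Let $\hat C_{\rm loc}$ be (1) with $\hat\pi(x)$ the average of $\lceil mh^d\rceil$ conditionally independent replicates.

*The annealed estimate.* Assume C2. To control the dependence on $p$, we reach a narrow Gaussian kernel gradually, by annealed importance sampling (Jarzynski 1997, Neal 2001). Let $\varphi$ be the standard normal density on $R^p$, and put

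$$b=6(p+\ell),\qquad N=\lceil pm\,h^{d-1/2}\ell^{-d/2}\rceil .$$

Choose $1=\lambda_0<\cdots<\lambda_N=1+1/h$ with the numbers $\lambda_k^{-1/2}$ equally spaced, and let $r_k=\lambda_k-1$.

1. Draw $Z\sim\varphi$. From $\pi$, draw $\xi$, $\theta^{(0)}$ and $n_0=\lceil\ell^2\rceil$ further points, and let $\bar\theta$ be the average of those $n_0$ points. Abort if $|Z|^2>b$ or $|\xi-\bar\theta|^2>b$. Define
$$x=\xi+hZ,\qquad w_k(\theta)=\varphi\big(r_k(\xi-\theta)+Z\big).$$
2. For $k=1,\ldots,N$, abort if $\theta^{(k-1)}$ lies outside
$$A_k=\{\theta:\lambda_k|\theta-\xi|\le20\kappa\sqrt b\}.$$
Otherwise choose a block $j$ uniformly. Draw $u\sim\pi(\cdot\mid\theta^{(k-1)}_{-j})$ and accept it with probability $\exp\{-|r_k(\xi_j-u)+Z_j|^2/2\}$. Repeat with the same $j$ until a value is accepted, aborting if $m^3$ attempts fail. Replace block $j$ by the accepted value to obtain $\theta^{(k)}$.
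3. Set $\hat\pi(x)=0$ after an abort, and otherwise set
$$\hat\pi(x)=h^{-p}\varphi(Z)\prod_{k=1}^N\frac{w_k(\theta^{(k-1)})}{w_{k-1}(\theta^{(k-1)})}. \tag{4}$$

Let $\hat C_{\rm ann}$ be the resulting estimate (1).

Step 2 is a Gibbs update for $\nu_k\propto\pi w_k$. Here $w_0$ is constant, while $h^{-p}w_N$ is the Gaussian kernel of bandwidth $h$ at $x$. The center of $w_k$ moves with $k$ so that $\nu_k$ is always the conditional law of $\xi$ given $r_k\xi+Z$. Every $\nu_k$ therefore averages to $\pi$, the property that underlies stochastic localization (Eldan 2013). This will keep the rejection step affordable. Drawing $x$ from a smoothed posterior is related to nonparametric importance sampling (Zhang 1996).

### 2.2. *Theoretical results*

**Theorem 1.** *Fix $q$ satisfying C1. As $h\to0$ and $mh^d\to\infty$, the estimate $\hat C_{\rm loc}$ has expected cost $O(m)$ and*

$$R(\hat C_{\rm loc})=O(h^4)+O(m^{-1}h^{-d}).$$

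*For $h=m^{-1/(4+d)}$ the error is $O(m^{-4/(4+d)})$.*

With one block this is the rate (2), and with two or more it is strictly faster. The constants in Theorem 1 may grow quickly with $p$. **From here on, $c$ and $K$ denote positive constants that depend only on $\kappa$ and $d$.** Their values may change between occurrences.

**Theorem 2.** *There are $c$ and $K$ with the following property. If C2 holds and*

$$ph^4\le c,\qquad (p+\ell)\,\ell^{1+d/2}\le c\,mh^d, \tag{5}$$

*then $\hat C_{\rm ann}$ has expected cost at most $Km$ and*

$$R(\hat C_{\rm ann})\le K\Big\{ph^4+\frac{(p+\ell)\,\ell^{d/2}}{mh^d}\Big\}.$$

For the converse, say that a procedure has *budget* $m$ if its expected cost is at most $m$ for every $q$ satisfying C2. The constant $C>0$ is unrestricted. Let $R^*(m,p)$ be the infimum of $\sup_qR(\hat C)$ over these procedures, where $q$ ranges over C2.

**Theorem 3.** *Suppose that every block has dimension $d$, so that $p=Jd$. The following hold for all $J\ge1$ and $m\ge3$.*

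*(a) The minimax error under C2 satisfies*

$$c\min\big\{1,\;p\,m^{-4/(4+d)}\ell^{-d/(4+d)}\big\}\le R^*(m,p)\le K\min\big\{1,\;p\,m^{-4/(4+d)}\ell^{1+d/2}\big\}.$$

*(b) If a procedure with budget $m$ evaluates $q$ at a point $x$ fixed in advance, then*

$$\sup_qR(\hat C)\ge c\min\big\{1,\;p^{1+d/(4+d)}m^{-4/(4+d)}\big\}.$$

*This holds even if the supremum is restricted to posteriors satisfying C2 whose mode and mean both equal $x$.*

The lower bound in (a) allows the evaluation point to depend on all the draws. For $J=1$ it shows that independent draws alone cannot improve the exponent in (2) uniformly over C2.

### 2.3. *Guidelines for implementation*

1. *Scaling.* If $\alpha I_p\preceq\nabla^2V\preceq\alpha\kappa I_p$ with $\alpha$ known, work with $\sqrt\alpha\,\theta$ and include the Jacobian in $q$. Linear transformations within blocks also preserve access to the full conditionals.
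2. *Bandwidth.* The choice $h=m^{-1/(4+d)}$ gives the rates above. It depends on the block size and not on $p$.
3. *Sampling.* Both estimates direct the sampler, so they cannot be computed from a stored run. The annealed estimate needs only $\lceil\ell^2\rceil+2$ independent posterior draws. The dependence among all its later states is covered by Theorem 2.

## 3. A comparison of rates

The comparison in this section is analytical; no simulation is reported.

### 3.1. *Scalar updates*

Table 1 gives the cost of reaching $R\le\varepsilon^2$, for small $\varepsilon$, when $d=1$.

**Table 1.** *Order of the cost with one evaluation of $q$*

| Method | Assumption | Cost |
|---|---|---|
| Kernel estimate, bound (2) | C1, fixed $q$ | $\varepsilon^{-2-p/2}$ |
| Local estimate | C1, fixed $q$ | $\varepsilon^{-5/2}$ |
| Annealed estimate | C2, uniformly in $p$ | $p^{5/4}\varepsilon^{-5/2}$, up to logarithms |
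| Any procedure | C2, worst case | at least $p^{5/4}\varepsilon^{-5/2}$, up to logarithms |
| Any procedure with a fixed point | C2, worst case | at least $p^{3/2}\varepsilon^{-5/2}$ |

### 3.2. *The evaluation point*

The normal case shows why a random point helps. If $\pi=\varphi$, smoothing with a Gaussian kernel changes the log ordinate at $x$ by

$$\frac{h^2|x|^2}{2(1+h^2)}-\frac p2\log(1+h^2).$$

At the mode this is about $-ph^2/2$. At $x=\xi+hZ$ it has mean $O(ph^4)$ and standard deviation $h^2\sqrt{p/2}$, because the biases of the coordinates largely cancel. Hsiao *et al.* (2004) found that the best points for a univariate normal lie one standard deviation from the mode. A random posterior point has a similar effect throughout C2, and it requires no knowledge of the Hessian.

## 4. Concluding remarks

When full conditional draws can be requested, the exponent in the error of Candidate's method is set by the block size. Under C2, with $\kappa$ and $d$ fixed, the total dimension contributes only a linear factor, apart from logarithms. Hence one likelihood evaluation and polynomially many Gibbs updates suffice.

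The bounds in Theorem 3(a) differ by a power of $\log m$, and we have not optimized their dependence on $\kappa$ or $d$. Costs are bounded in expectation. Like the analysis behind (2), ours assumes that independent posterior draws are available. We do not determine the dependence on $p$ for posteriors outside C2.

## Appendix of proofs

**Proof for Theorem 1:** In this proof the implied constants may depend on $q$, $B$ and $p$. Take $h$ smaller than a quarter of the side of $B$.

Given $x$ and $\theta\in B$, the $U_{ji}$ are independent. Their density is proportional to $q(x_{<j},\cdot,\theta_{>j})$ on $B_j$ and equals $t_j$ at $x_j$. By C1, this density and its second derivatives are bounded uniformly in $x$ and $\theta$. Taylor's formula and the binomial variance give, uniformly,

$$E(\hat t_j\mid x,\theta)=t_j+O(h^2),\qquad E(\hat t_j^2\mid x,\theta)=O\big(1+(nh^{d_j})^{-1}\big)=O(1).$$

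By conditional independence and (3), $E(T\mid x)=\pi(x)+O(h^2)$ and $E(T^2\mid x)=O(1)$. Since $\pi$ is bounded below on $B$, averaging the replicates gives the error bound.

Let $\pi_{-j}$ be the marginal density of $\theta_{-j}$, and put $z=(x_{<j},\theta_{>j})$. On $\{\theta\in B\}$, the expected number of attempts for one $U_{ji}$ is

$$\frac{\pi_{-j}(z)}{\int_{B_j}\pi(x_{<j},u,\theta_{>j})\,du}=O(\pi_{-j}(z)).$$

The law of $z$, restricted to this event, has a bounded density. As $\pi_{-j}$ integrates to one, the unconditional expected number of attempts is $O(1)$. When $J=1$, read $\pi_{-j}=1$. The total expected cost is therefore $O(n\lceil mh^d\rceil)=O(m)$. □

For the remaining proofs write $\nu(f)=\int f\,d\nu$. We use two known facts about a probability measure $\nu\propto e^{-U}$ on $R^p$ with $\nabla^2U\succeq\alpha I_p$.

F1. The Poincaré, logarithmic Sobolev and concentration inequalities hold (Bakry, Gentil and Ledoux 2014):

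$$\mathrm{var}_\nu f\le\frac{\nu(|\nabla f|^2)}{\alpha},\qquad \mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\nu'\Big(\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2\Big),$$

and $\nu\{f>\nu(f)+t\}\le e^{-\alpha t^2/2}$ for 1-Lipschitz $f$ and $t\ge0$. They also hold for such a density restricted to a convex set. On $R^p$, integration by parts gives $\nu(|\theta-\theta_\nu|^2)\le p/\alpha$, where $\theta_\nu$ is the mode.

F2. If also $\nabla^2U\preceq\kappa\alpha I_p$, the uniform random scan Gibbs kernel $P$ with $J$ blocks satisfies

$$\mathrm{KL}(\nu'P\|\nu)\le\{1-1/(\kappa J)\}\,\mathrm{KL}(\nu'\|\nu)$$

for every $\nu'$ (Ascolani, Lavenant and Zanella 2024). Take $\nu'=(1+\epsilon f)\nu$ with $f$ bounded and centered, and let $\epsilon\to0$. Since $P$ is reversible and $J\le p$, approximation in $L^2(\nu)$ gives

$$\|Pf\|_{L^2(\nu)}\le(1-\gamma)\|f\|_{L^2(\nu)}\quad\text{whenever }\nu(f)=0, \tag{6}$$

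with $\gamma=1/(2\kappa p)$.

Theorem 2 needs two lemmas. The first controls the smoothing bias at a random point. Chewi and Wibisono (2026, Lemma 6) give a related Rényi divergence bound of order $pt$; we need order $pt^2$. Let $\mu$ be the mean of $\pi$.

**Lemma 1.** *Assume C2, and let $\rho_t$ be the density of $\xi+\sqrt t\,Z$, where $\xi\sim\pi$ and $Z\sim\varphi$ are independent. If $pt^2\le c$, then*

$$\int(\rho_t/\pi-1)^2\rho_t\le Kpt^2 .$$

**Proof:** For $0\le\tau\le t\le1$ put $V_\tau=-\log\rho_\tau$. This function is convex, since convolution preserves log-concavity (Prékopa 1973). Differentiation under the integral gives

$$\nabla^2V_\tau(x)=E\{\nabla^2V(\xi)\mid\xi+\sqrt\tau Z=x\}-\mathrm{cov}\{\nabla V(\xi)\mid\xi+\sqrt\tau Z=x\}\preceq\kappa I_p .$$

Since $\rho_\tau(\nabla V_\tau)=0$, it follows that $|\nabla V_\tau(x)|\le\kappa(|x-\mu|+\sqrt{2p})$.

For $\tau'\le1$, the variable $|\xi+\sqrt{\tau'}Z-\mu|$ is a $\sqrt2$-Lipschitz function of $(\xi,Z)$ with mean at most $\sqrt{2p}$. Concentration gives the next bound for one sufficiently small $a$, and Jensen's inequality extends it to all smaller $a$:

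$$\rho_{\tau'}\big(e^{a|\nabla V_\tau|^2}\big)\le e^{Kap},\qquad0\le a\le c. \tag{7}$$

Put $S_\tau=\Delta\rho_\tau/\rho_\tau=|\nabla V_\tau|^2-\Delta V_\tau$. For $|s|\le1/(2\kappa)$, the map $x\mapsto x-s\nabla V_\tau(x)$ is a diffeomorphism of $R^p$. Use the Hessian bound and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ to obtain

$$1=\int\rho_\tau(x-s\nabla V_\tau)\det(I_p-s\nabla^2V_\tau)\,dx\ge e^{-s^2\kappa^2p}\,\rho_\tau\big(e^{sS_\tau-\kappa s^2|\nabla V_\tau|^2/2}\big).$$

By the Cauchy–Schwarz inequality and (7), there is $c_1>0$, depending only on $\kappa$, such that

$$\rho_\tau(e^{sS_\tau})\le e^{Ks^2p},\qquad|s|\le c_1. \tag{8}$$

Let $A=\sup_{\tau\le t}\int\rho_t^2/\rho_\tau$. Convexity gives $\rho_t/\rho_\tau\le e^{t|\nabla V_\tau|^2/2}$, so $A<\infty$ by (7). The heat equation gives $\log(\rho_t/\rho_u)=\frac12\int_u^tS_\tau\,d\tau$. For $0\le u\le t$ and $|\alpha|t\le c_1$, Jensen's inequality, Cauchy–Schwarz and (8) now yield

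$$\int(\rho_t/\rho_u)^\alpha\rho_t\le\sup_{u\le\tau\le t}\rho_t\big(e^{\alpha(t-u)S_\tau/2}\big)\le\big(Ae^{K\alpha^2t^2p}\big)^{1/2}.$$

Taking $\alpha=1$ and the supremum over $u$ shows that $A\le e^{Kt^2p}\le K$.

Next take $u=0$ and $\alpha=\pm\alpha_0$, where $\alpha_0=c_1/(t\sqrt p)$. For $D=\log(\rho_t/\pi)$ we get $\rho_t(e^{\alpha_0|D|})\le K$. If $c$ is small then $\alpha_0\ge4$, and

$$(e^D-1)^2\le D^2e^{2|D|}\le8\alpha_0^{-2}e^{\alpha_0|D|}.$$

Integration against $\rho_t$ proves the lemma. □

The second lemma bounds moments of the annealing weight. It is a time-varying version of the spectral perturbation method for Markov chains (Lezaud 1998). Andrieu, Ridgway and Whiteley (2016) study annealing under a spectral gap for diffusions.

**Lemma 2.** *Let $\nu_0,\ldots,\nu_N$ be equivalent probability measures, and write $G_k=e^{g_k}=d\nu_k/d\nu_{k-1}$. Let $P_k$ be reversible for $\nu_k$ and satisfy (6) with some $\gamma\in(0,1]$. Let $\theta^{(0)}\sim\nu_0$ and $\theta^{(k)}\sim P_k(\theta^{(k-1)},\cdot)$ form a Markov chain. Suppose that $|g_k|\le g_*$ on a set $A_k$, and define*

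$$\epsilon_k^2=\nu_{k-1}(g_k^21_{A_k})+\nu_{k-1}(A_k^c)+\nu_k(A_k^c),\qquad v=\gamma^{-1}\sum_{k=1}^N\epsilon_k^2,$$

$$M_k=\prod_{i\le k}G_i(\theta^{(i-1)}),\qquad \chi_k=\prod_{i\le k}1_{A_i}(\theta^{(i-1)}).$$

*(i) For $f\ge0$, $E\{f(\theta^{(k-1)})M_k\}=\nu_k(f)$.*

*(ii) If $s$ is real and $(|s|+1)g_*\le\gamma/2$, then $E(M_k^s\chi_k)\le\exp\{9(|s|+1)^2v\}$.*

*(iii) If $3g_*\le\gamma/2$, then $E(M_N\chi_N-1)^2\le e^{81v}-1+66v$.*

**Proof:** Part (i) follows by induction from $\nu_kP_k=\nu_k$.

For (ii), put $S=|s|+1$ and $e_k=2S\epsilon_k$. By reversibility, $E\{f(\theta^{(k)})M_k^s\chi_k\}=\nu_k(fu_k)$, where

$$u_0=1,\qquad u_k=P_k(G_k^{s-1}1_{A_k}u_{k-1}).$$

Let $a_k=\nu_k(u_k)=E(M_k^s\chi_k)$ and $z_k=\|u_k-a_k\|_{L^2(\nu_k)}$. Since $Sg_*\le1/2$, the mean value theorem gives

$$\|G_k^s1_{A_k}-1\|_{L^2(\nu_{k-1})}\le e_k,\qquad\|G_k^{s-1}1_{A_k}-1\|_{L^2(\nu_k)}\le e_k. \tag{9}$$

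Taylor's formula gives $G_k^s\le1+s(G_k-1)+S^2g_k^2$ on $A_k$. Also $\nu_{k-1}\{(G_k-1)1_{A_k}\}=\nu_{k-1}(A_k^c)-\nu_k(A_k^c)$. Hence $\nu_{k-1}(G_k^s1_{A_k})\le1+e_k^2/4$. From

$$a_k=a_{k-1}\nu_{k-1}(G_k^s1_{A_k})+\nu_{k-1}\{(u_{k-1}-a_{k-1})(G_k^s1_{A_k}-1)\} \tag{10}$$

we conclude that $a_k\le(1+e_k^2/4)a_{k-1}+e_kz_{k-1}$.

Multiplication by $G_k^{s-1}1_{A_k}$ has norm at most $e^{|s-1/2|g_*}\le e^{\gamma/2}$ from $L^2(\nu_{k-1})$ to $L^2(\nu_k)$. Split $u_{k-1}$ into its mean and its centered part. By (6) and (9),

$$z_k\le(1-\gamma)(e^{\gamma/2}z_{k-1}+e_ka_{k-1})\le e_ka_{k-1}+(1-\gamma/2)z_{k-1}. \tag{11}$$

The matrix of these two recursions is symmetric with nonnegative entries. Since $2e_kaz\le2e_k^2a^2/\gamma+\gamma z^2/2$, its norm is at most

$$1+e_k^2/4+2e_k^2/\gamma\le1+9S^2\epsilon_k^2/\gamma .$$

Starting from $(a_0,z_0)=(1,0)$ gives (ii).

For (iii), first take $s=1$, so that $e_k=4\epsilon_k$ and $a_k\le1$. By (11), $z_k\le\sum_{i\le k}(1-\gamma/2)^{k-i}e_i$. Cauchy–Schwarz, applied at each lag, gives

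$$\sum_ke_kz_{k-1}\le(2/\gamma)\sum_ke_k^2=32v .$$

By (10), $a_k\ge a_{k-1}-\epsilon_k^2-e_kz_{k-1}$. Thus $E(M_N\chi_N)\ge1-33v$. Combine this with (ii) for $s=2$. □

**Proof for Theorem 2:** Put $\eta=b\,\ell^{d/2}/(mh^d)$. For small $c$, condition (5) implies

$$m\ge1/c,\quad p\le m,\quad h\ge1/m,\quad N\le2pm\,h^{d-1/2}\ell^{-d/2}\le2m^2,$$

and

$$\max\Big\{\frac1m,\frac{pb}{N\sqrt h}\Big\}\le\eta\le\frac{6c}\ell .$$

*The schedule.* Let $\delta_k=1-\lambda_{k-1}/\lambda_k$. The spacing of the $\lambda_k^{-1/2}$ is at most $1/N$, so

$$\delta_k\le2\sqrt{\lambda_k}/N\le3\eta/(pb).$$

In particular, $\lambda_k\le2\lambda_{k-1}$. Equal spacing also gives, by telescoping, $\sum_{k=1}^N\sqrt{\lambda_k\lambda_{k-1}}=N\sqrt{\lambda_N}$. As $\lambda_N\le2/h$, we obtain

$$\sum_{k=1}^N\lambda_k\le\frac{2N}{\sqrt h},\qquad\sum_{k=1}^N\delta_k^2\le\frac{8\eta}{pb},\qquad\sum_{k=1}^N\delta_k\le\log\lambda_N\le2\ell. \tag{12}$$

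Write $u=\theta-\xi$. The function $\Gamma_k=\log(w_k/w_{k-1})$ equals $\delta_k\lambda_k\{Z^Tu-(r_k+r_{k-1})|u|^2/2\}$. If $|Z|^2\le b$, then

$$|\Gamma_k|\le\delta_k\big(\sqrt b\,\lambda_k|u|+\lambda_k^2|u|^2\big),\qquad|\nabla\Gamma_k|\le\delta_k\lambda_k\big(\sqrt b+2\lambda_k|u|\big). \tag{13}$$

*Exceptional starts.* Let $E_0$ be the event that step 1 does not abort. By F1, each of the events $|Z|>\sqrt p+\sqrt{2\ell}$ and $|\xi-\bar\theta|>\sqrt{2p}+2\sqrt\ell$ has probability at most $1/m$. Both thresholds are at most $\sqrt b$. So $E_0^c$ contributes at most $2/m$ to the error.

Let $W=|\bar\theta-\mu|$ and $F=\{W^2>b\}$. By F1, $P(W>t)\le e^{-n_0t^2/8}$ for $t\ge\sqrt b$. On $E_0$, formulas (4), (12) and (13) give $\hat\pi(x)\le e^{Kb\ell}$. Condition C2 gives

$$\pi(x)\ge\varphi(0)\exp(-\kappa|x-\theta_\pi|^2/2).$$

On $E_0\cap F$ we have $|x-\theta_\pi|\le2\sqrt b+W+\sqrt p\le4W$. The loss there is at most $e^{K\ell W^2}$, and $K\ell\le n_0/16$ when $c$ is small. Integrating the tail bound for $W$ shows that $E_0\cap F$ contributes at most $2e^{-n_0b/16}\le2/m$ to the error. It contributes at most $Nm^3P(F)\le2$ to the expected number of attempts.

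*Regular starts.* Now condition on $(\xi,Z,\bar\theta)$ in $E_1=E_0\setminus F$. Then $|\xi-\mu|\le2\sqrt b$, and so $|\nabla V(\xi)|\le3\kappa\sqrt b$.

The negative log density of $\nu_k\propto\pi w_k$ has Hessian between $(1+r_k^2)I_p$ and $(\kappa+r_k^2)I_p$. Its gradient at $\xi$ is $\nabla V(\xi)-r_kZ$. Its minimizer is therefore within $4\kappa\sqrt b/\sqrt{1+r_k^2}$ of $\xi$. Since $1+r_k^2\ge\lambda_k^2/2$, F1 gives

$$\nu_k(\lambda_k^2|u|^2)\le64\kappa^2b,\qquad\nu_k\{\lambda_k|u|>10\kappa\sqrt b\}\le e^{-b}.$$

Hence $A_k^c$ has probability at most $e^{-b}$ under both $\nu_{k-1}$ and $\nu_k$.

The function $g_k=\log(d\nu_k/d\nu_{k-1})$ differs from $\Gamma_k$ by a constant. By (13) and F1,

$$\mathrm{var}_{\nu_{k-1}}g_k\le K\delta_k^2b,\qquad|\nu_{k-1}(g_k)|=\mathrm{KL}(\nu_{k-1}\|\nu_k)\le K\delta_k^2b .$$

As $\delta_k^2b\le1$, this gives $\nu_{k-1}(g_k^2)\le K\delta_k^2b$. Writing $g_k=\Gamma_k-\nu_{k-1}(\Gamma_k)+\nu_{k-1}(g_k)$ and using (13) also gives $|g_k|\le K\delta_kb$ on $A_k$.

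Couple the procedure with the chain that ignores all abort rules. This chain starts from $\nu_0=\pi$, and its $k$th kernel is the random scan Gibbs kernel of $\nu_k$. By F2 and (12), Lemma 2 applies with

$$\gamma=\frac1{2\kappa p},\qquad g_*\le\frac{K\eta}p,\qquad v\le Kp\Big(b\sum_k\delta_k^2+Ne^{-b}\Big)\le K\eta .$$

For small $c$ we have $\ell\ge2$, $(\ell+1)g_*\le\gamma/2$ and $(\ell+1)v\le1$.

Unless the limit of $m^3$ attempts causes an abort, (4) gives

$$\hat\pi(x)/\pi(x)=QM_N\chi_N,\qquad Q=\rho_{h^2}(x)/\pi(x).$$

By Lemma 2(iii), the conditional expectation of $(QM_N\chi_N-1)^2$ is at most $2(Q-1)^2+K\eta Q^2$. Unconditionally $x$ has density $\rho_{h^2}$, so Lemma 1 yields

$$E\{(QM_N\chi_N-1)^21_{E_1}\}\le K(ph^4+\eta). \tag{14}$$

*The rejection step.* Fix $k$ and put $Y=r_k\xi+Z$. The acceptance probability in block $j$ at state $\theta$ is

$$\alpha_j(Y_j,\theta_{-j})=\int e^{-|Y_j-r_kz|^2/2}\,\pi(z\mid\theta_{-j})\,dz .$$

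Put $f_k(\theta)=J^{-1}\sum_j\min\{m^3,1/\alpha_j(Y_j,\theta_{-j})\}$, so that $1\le f_k\le m^3$. Given the past, the expected number of attempts at step $k$ is at most $f_k(\theta^{(k-1)})\chi_k$. The probability of exhausting the limit is at most $m^{-3}$ times this quantity, because $(1-\alpha)^n\le\min\{1,1/(n\alpha)\}$.

Conditionally on a start in $E_1$, apply Hölder's inequality, then Lemma 2(i) and Lemma 2(ii) with $s=-\ell$:

$$
\begin{aligned}
E\{f_k(\theta^{(k-1)})\chi_k\}&\le\big[E\{f_k(\theta^{(k-1)})M_k\}\big]^{\ell/(\ell+1)}\big[m^3E(M_k^{-\ell}\chi_k)\big]^{1/(\ell+1)}\\
&\le e^{3+9(\ell+1)v}\,\nu_k(f_k)\le K\nu_k(f_k).
\end{aligned}
$$

We bound the average of the right side over all starts. Since $\nu_k$ is the law of $\xi$ given $Y$, we have $E\nu_k(f_k)=Ef_k(\xi)$.

Given $\xi_{-j}$, the density of $Y_j$ is at most $\alpha_j(\cdot,\xi_{-j})$. Consider the cube of half-side $\lambda_k\sqrt{6\ell}$ centered at the conditional mean of $Y_j$. By F1, $Y_j$ falls outside it with probability at most $2d/m^3$. Inside it, the integral of $1/\alpha_j$ against the density of $Y_j$ is at most the volume of the cube. Therefore

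$$Ef_k(\xi)\le(2\lambda_k\sqrt{6\ell})^d+2d\le K\lambda_k^d\ell^{d/2}.$$

By (12), the sum of these bounds over $k$ is at most $KNh^{1/2-d}\ell^{d/2}\le Kpm$. Each attempt costs $1/J\le d/p$, and step 1 costs $n_0+2\le Km$. The expected cost is thus at most $Km$.

Finally, the probability of a start in $E_1$ followed by an exhausted limit is at most $Kpm/m^3\le K/m$. The loss on that event is one. Add this and the exceptional contributions to (14), and use $1/m\le\eta$. □

**Proof for Theorem 3:** *The upper bound in (a).* Apply Theorem 2 with $m'=\lfloor m/K\rfloor$ in place of $m$, so that the budget is respected, and with $h=(m')^{-1/(4+d)}$. If $m'\ge3$ and (5) holds, the result follows from $p+\ell\le2p\ell$.

Otherwise, either $m$ is bounded by a constant or $p\,m^{-4/(4+d)}\ell^{1+d/2}\ge c$. In both cases it suffices to take $\hat C=\infty$, which has error one. This estimate also shows that $R^*\le1$ always.

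*The lower bound in (a): a family of posteriors.* Let $\phi$ be the centered normal density on $R^d$ with precision matrix $\frac12(1+\kappa)I_d$. Fix a smooth even function $\psi:R^d\to[0,1]$, equal to one on $[-\frac12,\frac12]^d$ and zero outside $[-1,1]^d$. For a large constant $L_0\ge32$, set

$$L=\lceil L_0(m/\ell)^{1/(4+d)}\rceil,\qquad h=1/L,$$

and define the periodic functions

$$\psi_i(u)=\sum_{z\in\mathbb Z^d}\psi\big(L(u-z)-i\big),\qquad i\in\{1,\ldots,L\}^d .$$

They take values in $[0,1]$, and at most $3^d$ of their supports contain any one point. For every $u\in R^d$ there is an index $i(u)$ with $\psi_{i(u)}(u)=1$. Let

$$f_\beta(u)=\phi(u)\exp\Big\{\sum_i\beta_i\psi_i(u)-\Lambda(\beta)\Big\},\qquad|\beta_i|\le\tau=c_0h^2,$$

where $\Lambda$ normalizes the density.

For small $c_0=c_0(\kappa,d)$, the perturbation has Hessian of norm at most $(\kappa-1)/2$, and $|\log(f_\beta/\phi)|\le1$. Hence every product $\pi(\theta)=\prod_jf_{\beta_j}(\theta_j)$ satisfies C2. The periodization of $\phi$ is bounded, so $\int\psi_if_\beta\le Kh^d$. For large $L_0$ this gives

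$$0\le\partial_i\Lambda\le\tfrac12,\qquad0\le\partial_i^2\Lambda\le Kh^d. \tag{15}$$

Give the coefficients $\beta_{ji}$ independent $N(0,\sigma^2)$ laws conditioned on $[-\tau,\tau]$, where $\sigma^2=\tau^2/(16d\log L)$. Since $\log L$ is of order $\ell$,

$$\sigma\le\tau/2,\qquad mh^d\sigma^2\le K,\qquad\sigma^2\ge c\,m^{-4/(4+d)}\ell^{-d/(4+d)}. \tag{16}$$

A union bound gives, for each $j$,

$$P\big(\max_i|\beta_{ji}|>\tau/2\big)\le2L^{-d}\le1/16. \tag{17}$$

*Removing the evaluation.* Let $\log C$ be uniform on $[-A,A]$, independently of the coefficients. We may assume that the procedure makes its evaluation; call the point $x$. The value returned is equivalent to

$$\omega=\log q(x)-\sum_j\log\phi(x_j).$$

Given the coefficients and the preceding history, $\omega$ is uniform on a translate of $[-A,A]$ by at most $J$.

Consider the modified experiment in which $\omega$ is instead uniform on $[-A,A]$, independently of the coefficients and the preceding history. The joint law of the coefficients and the complete record changes by at most $J/(2A)$ in total variation. The modified law is absolutely continuous with respect to the original law with $A+J$ in place of $A$, so the procedure still stops almost surely.

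Let $T$ be the returned value divided by $\hat C$. It is a function of the record, and the loss is $\{T/\pi(x)-1\}^2$. It suffices to bound the expectation of this loss, truncated at one, in the modified experiment, and then let $A\to\infty$.

Let $n_j$ be the number of draws from $f_{\beta_j}$, including those contained in joint draws. The cost is $J^{-1}\sum_jn_j$. In the original experiment the expected number of $j$ with $n_j>16m$ is at most $J/16$. For large $A$ it is at most $J/8$ in the modified one, in which we now work.

*The remaining uncertainty.* Let $\mathcal F$ be generated by the record and all coefficients except $\beta_j^*=\beta_{j,i(x_j)}$, $j=1,\ldots,J$. The selected indices are functions of the record. The adaptive choices contribute no factor involving the coefficients to the likelihood, which is thus proportional to the product of the densities of the observed draws.

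Given $\mathcal F$, the $\beta_j^*$ are therefore independent. By (15), their densities $g_j$ on $[-\tau,\tau]$ satisfy

$$\sigma^{-2}\le-(\log g_j)''\le\sigma^{-2}+Kn_jh^d. \tag{18}$$

Call $j$ *good* if $n_j\le16m$ and $g_j$ gives mass at least $1/2$ to $[-\tau/2,\tau/2]$. This property is $\mathcal F$-measurable. By (17) and Markov's inequality, the expected number of indices that are not good is at most $J/8+J/8$. So with probability at least $1/2$ there are at least $J/2$ good indices. Work conditionally on $\mathcal F$ on this event.

For good $j$, $|z|\le\tau/2$ and $0\le t\le\sigma$, relations (16) and (18) give

$$g_j(z+t)+g_j(z-t)\ge2\sqrt{g_j(z+t)g_j(z-t)}\ge c\,g_j(z).$$

Integration over $t$ shows that $g_j\le K/\sigma$ on $[-\tau/2,\tau/2]$. This interval carries at least half the mass, so $\mathrm{var}(\beta_j^*)\ge c\sigma^2$.

By (15), $X_j=\log f_{\beta_j}(x_j)$ has derivative in $[1/2,1]$ as a function of $\beta_j^*$. Thus $\mathrm{var}(X_j)\ge c\sigma^2$ for good $j$. By (18) and F1, every $X_j$ has fourth central moment at most $K\sigma^4$. Consequently $X=\log\pi(x)=\sum_jX_j$ has variance $s^2\ge cJ\sigma^2$, and its fourth central moment is at most $3s^4+KJ\sigma^4\le Ks^4$.

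It follows that $E(X-z)^4\le K\{E(X-z)^2\}^2$ for every real $z$. The Paley–Zygmund inequality gives $P(|X-z|\ge s/2)\ge c$.

If $0<T<\infty$, take $z=\log T$ and use $|e^t-1|\ge\frac12\min(1,|t|)$. For other values of $T$ the truncated loss is one. The expected truncated loss is therefore at least $c\min(1,J\sigma^2)$. Together with (16), this proves (a).

*Part (b).* By translation, take $x=0$. With $\phi$ and $\psi$ as above, let $h=c_2(Jm)^{-1/(4+d)}$ and $\tau=c_0h^2$, where $c_2$ is small. Put

$$f_0=\phi,\qquad f_1(u)\propto\phi(u)e^{\tau\psi(u/h)} .$$

Both $J$-fold products satisfy C2 and are even, so their modes and means are zero. The argument for (15) gives

$$\log\{f_1(0)/f_0(0)\}\ge\tau/2,\qquad\mathrm{KL}(f_0\|f_1)\le K\tau^2h^d .$$

For $i=0,1$, let $q_i(\theta)=\prod_j\{f_i(\theta_j)/f_i(0)\}$. Both evaluations return one, while the normalizing constants satisfy $r=C_1/C_0\le e^{-J\tau/2}$.

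The expected number of block draws is at most $Jm$. By the chain rule, the Kullback–Leibler divergence between the two laws of the record is at most $KJm\,h^{4+d}\le1/2$. By Pinsker's inequality these laws have common mass at least $1/2$.

For every value $z$ of $1/\hat C$,

$$r(C_0z-1)-(C_1z-1)=1-r .$$

The two losses therefore sum to at least $(1-r)^2/2$. Integrating over the common mass shows that one of the two errors is at least

$$(1-r)^2/8\ge c\min(1,J^2h^4)\ge c\min\big\{1,\;p^{1+d/(4+d)}m^{-4/(4+d)}\big\}.$$

□

## References

Adar T. 2025. Tight simulation of a distribution using conditional samples. arXiv:2506.18444.

Andrieu C., Ridgway J., and Whiteley N. 2016. Sampling normalizing constants in high dimensions using inhomogeneous diffusions. arXiv:1612.07583.

Ascolani F., Lavenant H., and Zanella G. 2024. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

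Bakry D., Gentil I., and Ledoux M. 2014. Analysis and Geometry of Markov Diffusion Operators. Springer.

Besag J.E. 1989. A candidate's formula: A curious result in Bayesian prediction. Biometrika 76: 183.

Blanca A., Chen Z., Štefankovič D., and Vigoda E. 2022. Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102.

Brosse N., Durmus A., and Moulines É. 2018. Normalizing constants of log-concave densities. Electronic Journal of Statistics 12: 851–889.

Chewi S. and Wibisono A. 2026. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.

Chib S. 1995. Marginal likelihood from the Gibbs output. Journal of the American Statistical Association 90: 1313–1321.

Chib S. and Greenberg E. 1998. Analysis of multivariate probit models. Biometrika 85: 347–361.

Chib S. and Jeliazkov I. 2001. Marginal likelihood from the Metropolis–Hastings output. Journal of the American Statistical Association 96: 270–281.

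Delyon B. and Portier F. 2016. Integral approximation by kernel smoothing. Bernoulli 22: 2177–2208.

Eldan R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geometric and Functional Analysis 23: 532–569.

Ge R., Lee H., and Lu J. 2020. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. Proceedings of the 52nd ACM Symposium on Theory of Computing. arXiv:1911.03043.

Guo W., Tao M., and Chen Y. 2025. Complexity analysis of normalizing constant estimation: From Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

Hsiao C.K., Huang S.Y., and Chang C.W. 2004. Bayesian marginal inference via candidate's formula. Statistics and Computing 14: 59–66.

Jarzynski C. 1997. Nonequilibrium equality for free energy differences. Physical Review Letters 78: 2690–2693.

Kumar G., Meel K.S., and Pote Y. 2023. Distance estimation for high-dimensional discrete distributions. arXiv:2308.04264.

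Lezaud P. 1998. Chernoff-type bound for finite Markov chains. The Annals of Applied Probability 8: 849–867.

Llorente F., Martino L., Delgado D., and López-Santiago J. 2023. Marginal likelihood computation for model selection and hypothesis testing: An extensive review. SIAM Review 65: 3–58.

Meng X.L. and Wong W.H. 1996. Simulating ratios of normalizing constants via a simple identity: A theoretical exploration. Statistica Sinica 6: 831–860.

Micaletto G. 2026. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403.

Neal R.M. 2001. Annealed importance sampling. Statistics and Computing 11: 125–139.

Prékopa A. 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34: 335–343.

Ritter C. and Tanner M.A. 1992. Facilitating the Gibbs sampler: The Gibbs stopper and the griddy-Gibbs sampler. Journal of the American Statistical Association 87: 861–868.

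Zhang P. 1996. Nonparametric importance sampling. Journal of the American Statistical Association 91: 1245–1253.
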